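# Learning With Endogenous Features: Harmony Networks on Which Trace Learning Is Universal

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Problem of New Representations

The case for symbolic theories of cognition rests in large part on universality: one simple kind of machine can carry out any effective procedure (Newell, 1980). The case for subsymbolic theories rests on learning, and it is natural to ask for a theorem of the same scope. Can one simple, local rule for adjusting strengths learn whatever can be learned?

Smolensky (1986) proposed such a rule, *trace learning*. A network holds a set of patterns, its knowledge atoms. An atom is strengthened a little when it occurs in an observation of the environment, and weakened a little when it occurs in the network's own simulation. Smolensky proved that the rule converges to the maximum-entropy estimate when the environment sets every feature. His larger aim concerned *endogenous* features, which the network must fill in for itself by cooling to a best completion. For these he gave the procedure, and left open whether it comes with any guarantee of optimality.

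There are reasons to expect that it does not. Fitting a model to its own best guesses about hidden variables is generally inconsistent (Bryant & Williamson, 1978). The Boltzmann machine (Ackley, Hinton, & Sejnowski, 1985) samples the hidden variables instead, but its objective is still nonconvex. General treatments accordingly concern local convergence and stationary points (Younes, 1989; Wang, Schuurmans, & Zhao, 2012). The global guarantees of Bresler, Koehler, and Moitra (2019) and Goel, Klivans, and Koehler (2020) cover special classes of machines and use other algorithms.

### The Results

I will show that trace learning is universal on suitably designed networks. All strengths start at zero, and the step size may be as small as one pleases. The schedule must begin with a logarithmic number of simulations before the first observation.

With exact completion and exact simulation, one network of size polynomial in $s$ and $1/\varepsilon$ serves for *every* environment. With high probability it converges to an estimate within $\varepsilon$ of the best that any generator circuit of size $s$ can offer. When both phases are replaced by specified heat-bath runs of polynomial length, trace learning can still reproduce any efficient algorithm for learning a distribution. Finally, cooling is essential to these results for small steps. Without it, no network has the same guarantee.

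The closest earlier results are those of Abbe and Sandon (2020) and Abbe, Kamath, Malach, Sandon, and Srebro (2021). They make stochastic gradient descent on a feedforward network emulate any efficient supervised learner. I take from them the strategy of storing examples in adjustable weights and wiring an algorithm to read them. Their constructions use backpropagation and carefully chosen initial weights. Here the rule only counts local patterns, and the circuitry itself must be learned from zero strengths. Only the list of atoms is designed.

### Structure of the Paper

Section 1 explains the mechanism informally. Section 2 states the theorems. The Appendix defines the network and gives the proofs.

## SECTION 1: SIGNS AND MAGNITUDES

### Two Views of the Same Strengths

Suppose some completion of the input matches every atom of positive strength and no atom of negative strength. The best completions are then exactly those with this property, however weak the atoms may be. A simulation at temperature 1 behaves quite differently. While the strengths are small, it produces nearly uniform noise.

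*Point 1. Early in learning, observation can be governed entirely by the signs of the strengths, while simulation hardly notices them.*

### Prohibitions and Traces

Noise soon matches every short pattern, but it rarely matches a long one. A few simulations therefore make all short atoms negative and leave the long ones at zero. This is a use of the "unlearning" of Hopfield, Feinstein, and Palmer (1983).

*Point 2. Short atoms become prohibitions, which later completions obey.*

The remaining completions are tied, and the tie is broken at random. When the chosen completion happens to match a long atom, that atom becomes positive. If no conflict can arise, it is matched in every later observation. The tendency of best guesses to confirm themselves thus becomes a memory.

*Point 3. A long atom can record a single observation permanently, whatever the step size.*

### From Recording to Generating

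The odds of a tie can be adjusted by attaching features that are free under one alternative and fixed under another. In this way registers can be made to copy the input, and to lock at rare, independent times.

The stored examples must then be detached from the input and handed to a circuit. Doing this at once would change the odds exponentially, so that the change would come either too early or practically never. It is therefore divided into many small changes, each recorded by its own atom.

*Point 4. The network first stores examples, and then gradually releases a circuit that generates from them.*

After that, every observation matches the same atoms. Any simulation that disagrees with them makes its own disagreement less likely.

*Point 5. Once the signs are settled, the magnitudes grow monotonically until simulation agrees with observation.*

## SECTION 2: THE THEOREMS

### The Procedure

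Features take the values *on* and *off*. A state $z=(x,h)$ consists of $n$ exogenous features $x$ and some endogenous features $h$. An *environment* is a distribution $p$ on $x$. An *atom* $\alpha$ prescribes values for some of the features, and the number of these is its *order*. Put $\chi_\alpha(z)=1$ if $z$ matches $\alpha$, and $0$ otherwise. A *network* is a set of features and atoms. Strengths $\lambda$ determine

$$U(z)=\sum_\alpha\lambda_\alpha\chi_\alpha(z),\qquad \pi_\lambda(z)\propto e^{U(z)}.$$

The *best completions* of $x$ are the states $(x,h)$ that maximize $U$. I use this function $U$, from Smolensky's competence theorem, in both phases, and do not pass to its two-layer form. Strengths may be negative, and atoms need not be linearly independent.

Trace learning with step $\Delta$ has two operations.

- *Observation.* Draw $x$ from $p$, choose a best completion $z$ uniformly at random, and add $\Delta\chi(z)$ to $\lambda$.
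- *Simulation.* Draw $z'$ from $\pi_\lambda$, and subtract $\Delta\chi(z')$ from $\lambda$.

The procedure starts at $\lambda=0$ and performs a *warm-up* of $B$ simulations. It then repeats *cycles* of one observation followed by one simulation. Write $\pi_t$ for $\pi_\lambda$ after $t$ cycles, and $\pi_t(x)$ for its exogenous marginal. KL denotes relative entropy and TV denotes total variation distance.

### The Emulation Theorem

A *learner* is a Boolean circuit of two-input gates. It reads $m$ examples $X=(X^1,\dots,X^m)$ and $r$ random bits, and outputs an $n$-bit state together with a decision to accept or reject. For every $X$, some choice of the random bits must be accepted. Its *estimate* $q(\cdot\mid X)$ is the distribution of the output state conditional on acceptance. Its *size* counts inputs and gates.

**Theorem 1: Emulation.** *Given a learner of size $s$ and $0<\varepsilon<1/2$, one can construct in polynomial time a network with $O(s\log^2(s/\varepsilon))$ features and atoms, each atom of order $O(\log(s/\varepsilon))$, together with numbers*

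$$B=O(\log(s/\varepsilon)),\qquad \Theta,\ 1/\Delta_0\le\mathrm{poly}(s/\varepsilon),$$

*having the following property. For every environment $p$ and every $0<\Delta\le\Delta_0$, trace learning with warm-up $B$ can be coupled with independent examples $X^1,\dots,X^m$ from $p$ so that, with probability at least $1-\varepsilon$:*

*A. For all $t\ge\Theta/\Delta$ and all $x$, $\ \pi_t(x)\ge(1-\varepsilon)\,q(x\mid X)$.*

*B. The distributions $\pi_t$ converge. Their limit is the maximum-entropy distribution consistent with the limiting frequencies of the atoms during observation.*

Part A puts the network's estimate within $\varepsilon$ of the learner's in total variation, permanently. Part B is the optimality property of the original learnability theorem, now with endogenous features present.

### The Learnability Theorem

Let $\mathcal G_s$, for $s\ge n$, be the class of distributions on $n$ bits generated from fair random bits by circuits of size at most $s$.

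**Theorem 2: Learnability.** *For every $n$, $s$, and $0<\varepsilon<1/2$, there is a network of size $\mathrm{poly}(s/\varepsilon)$, with atom order, $B$, $\Theta$, and $\Delta_0$ bounded as in Theorem 1, having the following property. For every environment $p$ and every $0<\Delta\le\Delta_0$, with probability at least $1-\varepsilon$, Part B of Theorem 1 holds and*

$$\mathrm{KL}\big(p\,\|\,\pi_t\big)\le\min_{g\in\mathcal G_s}\mathrm{KL}(p\,\|\,g)+\varepsilon\qquad\text{for all }t\ge\Theta/\Delta .$$

Here $\pi_t$ is the exogenous marginal. The criterion is the one that the Boltzmann machine tries to minimize, and the comparison is with its global minimum over $\mathcal G_s$. At finite precision, this class includes mixtures, hidden Markov models, deep directed networks, and Boltzmann machines run for polynomial time. It need not include the equilibria of slowly mixing machines.

The guarantee extends to the completion task. By the chain rule, for any fixed set of given exogenous features, the mean divergence between the true and estimated conditional distributions obeys the same bound.

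### The Realizability Theorem

Exact completion and exact simulation may take exponential time. In the *timed procedure*, they are replaced by runs of the heat-bath process, in which each free feature is updated at the rings of its own rate-one Poisson clock.

- An observation clamps $x$, starts with all endogenous features off, and runs at temperature 0 for time $\tau$. An updated feature takes the value with greater $U$, or a fair random value in a tie.
- A simulation starts from the state left by the preceding run, as in Hinton (2002). The very first starts with everything off. It frees all features and runs at temperature 1 for a time drawn uniformly from $[0,\tau']$.

Let $\nu_t$ be the distribution of the state produced by the simulation in cycle $t$, conditional on everything before that simulation, including its starting state.

**Theorem 3: Realizability.** *Suppose the learner in Theorem 1 never rejects. Run the timed procedure on the same network, with warm-up $B$, step $\Delta_0$, and suitable $\tau,\tau'\le\mathrm{poly}(s/\varepsilon)$. Choose $t$ uniformly among the first $\Theta/\Delta_0$ cycles. Then the run can be coupled with independent examples $X$ from $p$ so that, with probability at least $1-\varepsilon$, the exogenous marginal of $\nu_t$ is within $\varepsilon$ of $q(\cdot\mid X)$ in total variation.*

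Consider any polynomial-time algorithm that learns a generator from examples, in the sense of Kearns et al. (1994), with error measured in total variation. Running the algorithm and then its generator gives a learner that never rejects. Averaging over the algorithm's coins cannot increase its expected error. Conversely, the timed procedure can be simulated in polynomial time. Thus a family of environments is efficiently learnable if and only if timed trace learning learns it in polynomial time on efficiently constructed networks.

Jelinčič et al. (2025) report that sampling slows sharply as energy-based models become more expressive. Theorem 3 shows that for efficiently learnable environments, no superpolynomial slowdown is forced. The theorem concerns what the machine generates in limited time. It does not assert that the machine reaches equilibrium, or that it quickly samples conditional distributions.

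### The Role of Cooling

The *uncooled rule* draws $h$ from $\pi_\lambda(\cdot\mid x)$ during observation, as the Boltzmann machine does. For a nonempty set $S$ of exogenous features, let $p_S$ be uniform on the states in which an even number of the features in $S$ are on.

**Theorem 4.** *Let $n\ge2$, $\Theta\ge1$, and $2^{-n/2}\le\Delta\le1$. Take any network with $A$ atoms, choose $S$ uniformly at random, and let the initial strengths be independent of $S$. After any fixed number $t\le\Theta/\Delta$ of cycles of the uncooled rule in environment $p_S$,*

$$\Pr\big[\mathrm{TV}(\pi_t,p_S)\le1/5\big]\le C\,(A\Theta)^{3/2}\Delta^{1/8},$$

*where $C$ is an absolute constant.*

A learner for $p_S$ need only output the exclusive-or of a random subset of its examples. So with cooling, polynomial $A$ and $\Theta$ suffice for all small steps. Without cooling, at $\Delta=2^{-n/2}$, success requires $A\Theta=\Omega(2^{n/24})$. The theorem does not exclude universality of the uncooled rule at larger steps.

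## CONCLUSIONS

The learnability theorem of harmony theory can be extended to endogenous features. On suitable networks, a rule that only counts patterns reaches an estimate that is essentially as good as any small generator. In polynomial time it can match any efficient learner. The filling in of features by cooling, which looks like a crude approximation to sampling, is what allows single experiences to matter when learning is arbitrarily gradual.

These are existence results. The networks are designed, and the exponents in the proofs are far too large for practice. Whether networks with generic atoms organize themselves as successfully remains open, as does the question of whether the warm-up can be removed.

## APPENDIX: THE NETWORK AND THE PROOFS

Several standard ideas are used below. Circuits are often encoded in the optimal states of local constraints (see Crosson, Bacon, & Brown, 2010). The walk on partial computations follows Bennett (1982) and Sinclair and Jerrum (1989), and is analyzed by canonical paths. The entropy argument for Theorem 3 is the local stationarity method of Liu, Mohanty, Raghavendra, Rajaraman, and Wu (2024). The learner for Theorem 2 is a bounded form of the predictor of Solomonoff (1964). Parity is the usual hard case for statistical queries (Kearns, 1998).

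### Preliminary Definitions

*Notation.* Let $P$ be the least power of two with $P\ge(C_0s/\varepsilon)^2$, and put $\ell=\log_2P$. The network below has $N$ features and $A$ atoms, with $N,A=O(s\ell^2)$. Choose the absolute constant $C_0$ so large that $N,A\le P$ and $P\ge100/\varepsilon^2$. Set

$$B=50\ell,\qquad\Delta_0=P^{-11},\qquad\Theta=2P^4,\qquad T_0=2P^9 .$$

I first list the endogenous features and certain *rules* about them. The rule $f\Rightarrow Q$ says that $f$ may be on only if $Q$ holds.

*Def.* A feature $f$ *has $j$ props* if there are $j$ further features $f'$, used nowhere else, with rules $f\Rightarrow f'$. A *key* is a feature with $8\ell$ props.

*Def.* There are $12\ell$ *guards*, each with the rule that it is off. Let $\Gamma$ be the pattern in which all guards are off.

*Def.* For each $k\le m$, *latch* $k$ has features $e_{k1},\dots,e_{kn}$, with rules $e_{ki}\Rightarrow e_{k,i-1}$ for $i>1$. The feature $e_{k1}$ has $5\ell$ props. The latch also has $2\ell$ *bonus* features $f$, with rules $f\Rightarrow e_{kn}$.

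*Def.* For each $k\le m$ and $i\le n$ there is a *register* $c_{ki}$, with its own key and $2\ell$ *slack* features $f$. Their rules are $f\Rightarrow(\text{the key is on, or }c_{ki}=x_i)$.

*Def.* Number the learner's gates $1,\dots,J$ in order of evaluation. Arrange that the last $n$ gates merely copy the output state, and that an earlier gate gives the acceptance bit. Represent the example bits by the registers, the random bits by $r$ *seed* features, and gate $j$ by a *value* feature $y_j$. The last $n$ values are the exogenous features themselves.

The *controls* are features $u_j$ and $b_j$ for $j\le J$, and $46\ell$ features $o$. If the learner can reject, there are $r$ more features $o$. The feature $u_1$ has $44\ell$ props, and the other rules are

$$u_j\Rightarrow u_{j-1}\ \ (j>1),\qquad u_j\Rightarrow(y_j\text{ is correct for the inputs of gate }j),$$
$$b_j\Rightarrow u_j,\qquad o\Rightarrow u_J,\qquad o\Rightarrow\text{acceptance bit}.$$

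The seeds, endogenous values, and controls form the *workspace*. Every workspace feature $f$ has its own key, with the rule $f\Rightarrow\text{key}$.

*Def.* The atoms are of two kinds. The *prohibitions* are the patterns that violate a rule, and each has order at most 4. The *traces* are:

- "$\Gamma$, and this key is on," for each key;
- "$\Gamma$, $e_{ki}$ is on, and $c_{ki}=v$," for each $k$, $i$, and value $v$.

*Def.* A *memory* specifies a set of *turned* keys and a set of *closed* latches, with an $n$-bit word stored for each closed latch. It *names* the traces of the turned keys and the traces that agree with the stored words. It is *full* if all keys are turned and all latches are closed.

*Def.* Strengths are *orderly*, with a given memory, if:

- all prohibitions are negative;
- the named traces are positive;
- the other traces of closed latches are nonpositive;
- all remaining traces are zero.

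### Proofs of the Theorems

**Lemma 1.** *If the strengths are orderly, then for every $x$ the best completions are exactly those that obey all rules and match all named traces. They maximize $U$ over all states.*

*Proof.* Such a state maximizes every term of $U$ separately, and any other state loses on some term. It remains to exhibit one for each $x$. Put on the turned keys, the features $e_{ki}$ of closed latches, and their props. Give the registers of closed latches their stored values, and leave all other endogenous features off. ∎

The next two lemmas use only the following properties, which the exact procedure has.

**(O)** With orderly strengths, an observation is uniform either on the best completions or on those best completions in which all controls are off.

**(S1)** Through cycle $T_0$, given the past, each simulation matches any pattern of order $j$ with probability between $.45^j$ and $.55^j$.

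**(S2)** With orderly strengths and full memory, a simulation produces each state $z$ with probability at most $e^{U(z)-\max U}$.

For (S1), observe that through cycle $T_0$,

$$|U|\le A\Delta(B+2T_0)\le5/P\le.1 .\tag{1}$$

Hence the probability that a feature is on, given any other features, lies in $[.45,.55]$. The other two properties are immediate.

**Lemma 2.** *Assume (O) and (S1). There is a coupling with independent examples $X^1,\dots,X^m$ from $p$ such that, except with probability $11/P$, the strengths are orderly from the end of the warm-up through cycle $T_0$, and the memory is then full with stored words $X^1,\dots,X^m$.*

*Proof.* Since $.45^4>1/25$, a given prohibition escapes the warm-up with probability at most $(24/25)^{50\ell}\le P^{-2}$. So all prohibitions become negative, except with probability $1/P$. Since $.55^{12}<2^{-10}$, no simulation through cycle $T_0$ matches $\Gamma$, except with probability $3/P$.

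As long as neither exception occurs, the warm-up gives orderly strengths with empty memory, and simulations change only prohibitions. By Lemma 1, an observation then preserves orderliness unless some latch has part, but not all, of $e_{k1},\dots,e_{kn}$ on. It turns the keys that are on, and closes the latches that are wholly on, storing their registers.

*The keys stay off at first.* Suppose no key is turned. Let $W$ count the best completions with all keys off, and consider those in which the set of keys that are on is $K$. Switch off the features governed by these keys, and then the keys. The whole workspace is now off, so the result is a best completion.

In this result the props of $K$ are on, which leaves $WP^{-8|K|}$ possibilities. Each has at most $P^{2|K|}$ preimages, since a key governs at most $2\ell$ features. The probability that some key is on is therefore at most

$$(1+P^{-6})^P-1\le2P^{-5}.$$

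At a total cost of $2/P$, we may replace each of the first $P^4$ completions by one conditioned on all keys being off.

*The latches record independent examples.* With all keys off, the latches and registers are independent. An open latch has $P^5$ states with no $e_{ki}$ on, $n-1$ partial states, and $P^2$ states with every $e_{ki}$ on. These counts do not depend on $x$. Each register of an open latch differs from $x_i$ with probability $1/(1+P^2)$.

The first cycles at which the latches are nonempty can thus be taken to be independent geometric variables, independent of the inputs. Their parameter lies between $P^{-3}/2$ and $2P^{-3}$. Since $mn\le P$, each of the following has probability at most $1/P$:

- some latch remains empty for $P^4$ cycles;
- two latches first become nonempty in the same cycle;
- some latch is partial when first nonempty;
- some register is wrong when its latch closes.

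Outside these events, the stored words are the inputs from $m$ distinct cycles chosen independently of the inputs. Let $X$ be the inputs from those cycles when the cycles are distinct, and fresh examples otherwise. Then $X$ is an independent sample from $p$.

*The keys are eventually turned.* Take a best completion in which some unturned key is off. Switch on its props and then the key. This gives a best completion with the same controls, and the map is at most $P^8$-to-one. So every observation turns the key with probability at least $P^{-8}/2$. After $P^9$ further cycles all keys are turned, except with probability $Pe^{-P/2}\le1/P$.

The exceptional probabilities sum to $11/P$. ∎

For a full memory, let $\chi^*$ be the indicator vector of the named traces, and put $V=\{z:\chi(z)=\chi^*\}$. By Lemma 1, $V$ is the set of maximizers of $U$, and

$$\max U-U(z)=\sum_{\alpha:\ \chi_\alpha(z)\ne\chi^*_\alpha}|\lambda_\alpha|.\tag{2}$$

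**Lemma 3.** *Assume (O) and (S2), and start a cycle with orderly strengths and full memory. The strengths remain orderly with the same memory forever, and no $|\lambda_\alpha|$ decreases from cycle to cycle. For every $\Lambda>0$, the expected number of simulations outside $V$ in the next $T$ cycles is at most*

$$A(\Lambda/\Delta+1)+T\,2^Ne^{-\Lambda}.$$

*For $T\ge P^4/\Delta$ this number is at most $4T/P^2$.*

*Proof.* Every observation lies in $V$, so a cycle adds $\Delta(\chi^*-\chi(z'))$ to $\lambda$. This increases $|\lambda_\alpha|$ by $\Delta$ wherever $\chi(z')$ differs from $\chi^*$, and changes nothing else.

Call $\alpha$ saturated if $|\lambda_\alpha|\ge\Lambda$ at the start of the cycle. By (S2) and (2), the simulation differs from $\chi^*$ on a saturated atom with probability at most $2^Ne^{-\Lambda}$. Every other simulation outside $V$ increases an unsaturated $|\lambda_\alpha|$. That can happen at most $A(\Lambda/\Delta+1)$ times. For the last assertion, take $\Lambda=2P$. ∎

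**Lemma 4.** *If the stored words are $X$, the uniform distribution on $V$ gives each $x$ probability at least $(1-1/P)\,q(x\mid X)$.*

*Proof.* In $V$ all keys are on and the registers hold $X$. The slack and bonus features are free and contribute a common factor, which I omit. A state has *level* $j$ if the features $u$ that are on are $u_1,\dots,u_j$.

At level $j$ the seeds are free, the first $j$ values are determined, and the other $J-j$ values are free. So are $b_1,\dots,b_j$. With the features $o$ off, every positive level thus has $2^{r+J}$ states. Level 0 has $P^{44}2^{r+J}$ states, because the props of $u_1$ are free.

Let $V^+$ consist of the states at level $J$ whose seeds are accepted. There the features $o$ are free, so $|V^+|\ge P^{46}2^{r+J}$, whether or not the learner can reject. At most $(P^{44}+J)2^{r+J}$ states of $V$ lie outside $V^+$. All accepted seeds occur equally often in $V^+$, so on $V^+$ the distribution of $x$ is $q(\cdot\mid X)$. ∎

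**Theorem 1.** Condition on the history through cycle $T_0$, and suppose the conclusion of Lemma 2 holds. Thereafter $\pi_t$ is constant on $V$. By (2) and Lemma 3, the number $d_t=\pi_t(V^c)$ is nonincreasing.

An observation lowers the weight of a state outside $V$, relative to those in $V$, by a factor of at most $e^{A\Delta}<2$. So the simulation in cycle $t+1$ falls outside $V$ with probability at least $d_t/2$. Lemma 3 and monotonicity give $\mathbb E\,d_t\le8/P^2$ at $t=\lceil\Theta/\Delta\rceil$.

Except with probability $8/P$, therefore, $d_t\le1/P$ from that cycle on. Lemma 4 now yields

$$\pi_t(x)\ge(1-1/P)^2\,q(x\mid X),$$

with total failure probability at most $19/P\le\varepsilon$. This is Part A.

Letting $T\to\infty$ and then $\Lambda\to\infty$ in Lemma 3 shows that $\mathbb E\,d_t\to0$. By monotonicity, $d_t\to0$ almost surely, so $\pi_t$ converges to the uniform distribution on $V$. The limiting observed frequencies are $\chi^*$. A distribution has these frequencies exactly when it is supported on $V$, and among such distributions the uniform one has greatest entropy. This is Part B. ∎

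**Theorem 2.** Index the members $g_\theta$ of $\mathcal G_s$, with repetitions, by the strings $\theta$ of length $L=O(s\log s)$. A circuit of polynomial size samples $g_\theta$ when given $\theta$. Take a power of two $\eta\in(\varepsilon/16,\varepsilon/8]$, and put

$$g'_\theta=(1-\eta)g_\theta+\eta2^{-n}.$$

Then $0\le-\ln g'_\theta\le R$, where $R=n+\ln(1/\eta)$. Also $\mathrm{KL}(p\|g'_\theta)\le\mathrm{KL}(p\|g_\theta)+2\eta$.

Let $m=\lceil R^2(L+\ln(2/\eta))/\eta^2\rceil$. The learner chooses $\theta$ uniformly and draws $m+1$ samples from $g'_\theta$. It accepts if the first $m$ equal its examples, and it outputs the last. Acceptance is always possible. Its estimate $q$ is the mixture of the $g'_\theta$ with weights proportional to $\prod_kg'_\theta(X^k)$.

By Hoeffding's inequality and a union bound, except with probability $\eta$, the sample mean of every $-\ln g'_\theta$ is within $\eta$ of its expectation. The indices whose divergence $\mathrm{KL}(p\|g'_\theta)$ exceeds the minimum by more than $3\eta$ then have total weight at most $2^Le^{-m\eta}\le\eta$. Discarding them costs at most $-\ln(1-\eta)\le2\eta$, so convexity gives

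$$\mathrm{KL}(p\|q)\le\min_\theta\mathrm{KL}(p\|g'_\theta)+5\eta\le\min_{g\in\mathcal G_s}\mathrm{KL}(p\|g)+7\eta .$$

Apply Theorem 1 with accuracy $\eta/2$. Its pointwise bound adds at most $\eta$ to the divergence, and the total failure probability is at most $3\eta/2$. ∎

For the timed procedure, set $\tau=2P^{28}$ and $\tau'=P^{50}$. There are $\Theta/\Delta_0=2P^{15}$ cycles. Throughout them, $U/\Delta$ is an integer of absolute value at most $5P^{16}$.

**Lemma 5.** *During these cycles, if the strengths are orderly, a timed observation is within $3P^{-16}$ in total variation of the uniform distribution on best completions with all controls off.*

*Proof.* The run starts at $U=0$, and $U$ never decreases. A state with a guard on has $U<0$, so the guards stay off. The traces of an open latch have strength zero, so its rules are never broken.

While all controls are off, switching one on strictly lowers $U$, unless it is $u_1$ and all its props are on. During this time those props are independent bits, each on with probability at most $1/2$. So a control is switched on with probability at most $\tau P^{-44}=2P^{-16}$. At this cost we may freeze the controls off. The rules about gates then play no part. Consider only states with guards and controls off and with open latches obeying their rules.

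*Improving paths.* From any such state that is not a best completion, there is a sequence of flips that leave $U$ unchanged, followed by one that increases it.

1. If a rule involving a prop, bonus, slack, seed, or endogenous value is broken, flip that feature. This repairs the rule and affects no other atom.
2. Otherwise, if a turned key is off, switch on its props and then the key.
3. Otherwise, some closed latch $k$ has a first position $i$ at which $e_{ki}$ is off or $c_{ki}$ differs from the stored value. Switch off the slack features of $c_{ki}$ and correct $c_{ki}$. If $e_{ki}$ is on, this increases $U$. If it is off, switch on any props it has, and then $e_{ki}$.

Each path flips features within one of at most $P$ fixed sets, each of size at most $8\ell+1$. So any state lies on at most $2P^9$ paths.

*Reaching a best completion.* Fix a nonmaximal level set of $U$. Within it the process is a symmetric walk with rate $1/2$ on each edge, killed at a rate $\kappa(z)$ equal to the number of improving flips. Apply Cauchy–Schwarz along each path and sum. For every function $\varphi$ on the level set,

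$$\sum_z\varphi(z)^2\le4P^{10}\Big[\tfrac12\sum_{\text{edges}}(\varphi(z)-\varphi(z'))^2+\sum_z\kappa(z)\varphi(z)^2\Big].$$

The negated generator of the killed walk therefore has least eigenvalue at least $1/(4P^{10})$. From any state, the walk survives for time $4P^{11}$ with probability at most $2^{N/2}e^{-P}\le e^{-P/2}$. At most $6P^{16}$ level sets are visited. So a best completion is reached by time $P^{28}$, except with probability $6P^{16}e^{-P/2}$.

*Mixing among best completions.* These states form a product. Its factors are the individual latches, the registers with their slack features and keys, the workspace features with their keys, and the individual props of $u_1$. Other props are grouped with their owners.

Each factor has at most $4P^{10}$ states. Each is connected under single flips, since features not fixed by the memory can be switched off, dependent features first. The Laplacian of a connected graph on $v$ vertices has spectral gap at least $v^{-2}$. The product walk thus has gap at least $1/(32P^{20})$. After the remaining time it is within $2^{N/2}e^{-P^8/32}$ of uniform. The two exponentially small errors total less than $P^{-16}$. ∎

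For a function $\varphi$, let $E(\varphi)$ be the sum of $(\varphi(z)-\varphi(z'))^2$ over unordered pairs of states of $V$ that differ in one feature.

**Lemma 6.** *If the learner never rejects, then for every $\varphi$ there is a constant $a$ such that*

$$\sum_{z\in V}(\varphi(z)-a)^2\le P^{48}E(\varphi).$$

*Proof.* Join each state to level 0 as follows. First switch off the features $o$, one at a time. Then, at each level $j$ in descending order, switch off $b_j$, switch off $u_j$, and flip $y_j$ if $b_j$ had been on. The path stays in $V$ and has length at most $P$.

The passage from level $j$, with the features $o$ off, to level $j-1$ is injective, since the old $b_j$ can be read from whether $y_j$ is correct. So at most $M=2P^{46}$ paths end at any given state. An edge used in such a passage determines the state at which the passage began, up to two possibilities. An edge that flips a feature $o$ is used by at most $P^{46}$ paths. Hence no edge is used by more than $2M$ paths.

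Level 0 is a hypercube. If $a$ is the mean of $\varphi$ there, then $\sum(\varphi-a)^2$ over that level is at most $E(\varphi)/2$. Cauchy–Schwarz along the paths now gives

$$\sum_{z\in V}(\varphi(z)-a)^2\le(4PM+M)\,E(\varphi)\le P^{48}E(\varphi).\qquad∎$$

**Theorem 3.** By Lemma 5 we may assume (O), at a total cost of $6/P$.

Except with probability $(B+T_0)N/\tau'\le1/P$, every feature is updated in every simulation through cycle $T_0$. Condition on the clocks and durations of these simulations. By (1), the last update of each feature gives either value with conditional probability in $[.45,.55]$. So (S1) holds.

With full memory, a simulation starts at some $z_0\in V$. By reversibility, the probability of being at $z$ at any later time is at most $\pi_\lambda(z)/\pi_\lambda(z_0)$. This is (S2).

Lemmas 2 and 3 therefore apply. The chosen cycle exceeds $T_0$ except with probability $1/P$. By Markov's inequality, it has $\nu_t(V^c)\le1/P$ except with further probability $4/P$. The total exceptional probability is at most $23/P\le\varepsilon$.

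It remains to show that $\nu_t$ is nearly uniform within $V$. Let $\mu_\sigma$ be the distribution at time $\sigma$ of this simulation. Then $\mathrm{KL}(\mu_0\|\pi_\lambda)\le N\ln2\le P$, because $z_0$ maximizes $U$. With $f=\mu_\sigma/\pi_\lambda$ and transition rates $Q$,

$$-\frac{d}{d\sigma}\mathrm{KL}(\mu_\sigma\|\pi_\lambda)=\sum_{\text{edges}}\pi_\lambda(z)Q(z,z')\,(f(z)-f(z'))\ln\frac{f(z)}{f(z')}\ \ge\ 2E(\sqrt{\mu_\sigma}).$$

The inequality keeps only the edges within $V$, where $Q=1/2$ and $\pi_\lambda$ is constant. It also uses $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$.

Integrate over $[0,\tau']$. Since $(\sqrt a-\sqrt b)^2$ is jointly convex, $E(\sqrt{\nu_t})\le P/\tau'$. Lemma 6 supplies a constant $a$ with

$$\|\sqrt{\nu_t}-a\mathbf 1_V\|_2^2\le1/P+\nu_t(V^c)\le2/P .$$

For any distributions $\nu$ and $\mu$, we have $\mathrm{TV}(\nu,\mu)^2\le1-\langle\sqrt\nu,\sqrt\mu\rangle^2$. The right side is the squared distance from $\sqrt\nu$ to the line through $\sqrt\mu$. So $\nu_t$ is within $\sqrt{2/P}$ of uniform on $V$. By Lemma 4, its exogenous marginal is within $\sqrt{2/P}+1/P\le\varepsilon$ of $q(\cdot\mid X)$. ∎

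**Theorem 4.** The proof uses two published results. Write $W_2$ for the quadratic Wasserstein distance.

- Zhai (2018): The sum of $k$ independent, identically distributed, centered vectors in $\mathbb R^d$, each of norm at most $\beta$, is within $5\sqrt d\,\beta(1+\ln k)$ in $W_2$ of the Gaussian with the same mean and covariance.
- Powers and Størmer (1970): For positive semidefinite matrices $\Sigma$ and $\Sigma'$, the squared Frobenius norm of $\sqrt\Sigma-\sqrt{\Sigma'}$ is at most the trace norm of $\Sigma-\Sigma'$.

A cycle with outcome $(z,z')$ adds $\Delta\xi$ to $\lambda$, where $\xi=\chi(z)-\chi(z')\in\{-1,0,1\}^A$. Let $R^S_\lambda$ be the law of the outcome in environment $p_S$, starting from strengths $\lambda$. The superscript 0 will refer to the uniform environment.

By Hoeffding's lemma, two Gibbs distributions whose exponents differ by a function with range of length $d$ have divergence at most $d^2/8$. Applying this to both phases gives

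$$\mathrm{KL}(R^S_\lambda\,\|\,R^S_{\lambda'})\le\|\lambda-\lambda'\|_1^2.\tag{3}$$

*Blocking.* Divide the cycles into blocks of length $k=\lceil\Delta^{-1/3}\rceil$, the last perhaps shorter. There are at most $2\Theta\Delta^{-2/3}$ blocks. The *blocked process* draws all outcomes in a block using the strengths at its start. By (3) and the chain rule, the divergence of the true process from the blocked one is at most

$$t(k\Delta A)^2\le4\Theta A^2\Delta^{1/3}.\tag{4}$$

*Comparing one block.* Let $F^S_\lambda$ be the law of the sum of the $\xi$ over a block. Each first or second moment of $\xi$ is the environmental mean of a function $f(x)$, determined by $\lambda$, with $|f|\le1$. Replacing the uniform environment by $p_S$ changes that mean by the Fourier coefficient $\hat f(S)$. By Parseval's identity,

$$\mathbb E_S\,\hat f(S)^2\le1/(2^n-1)\le2\Delta^2.$$

Thus, for $\lambda$ independent of $S$, the change in the mean of $\xi$ has expected squared norm at most $2A\Delta^2$. The change in its covariance has expected trace norm $O(A^2\Delta)$.

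Compare each block sum with its Gaussian, taking $d=A$ and $\beta=2\sqrt A$. Then couple the two Gaussians through a common standard normal vector. The two cited results give

$$\mathbb E_S\,W_2^2(F^S_\lambda,F^0_\lambda)=O\big(A^2(1+\ln k)^2+k^2A\Delta^2+kA^2\Delta\big)=O(A^2\Delta^{-1/12}).$$

*Comparing whole runs.* Run the blocked process in the uniform environment. Call its strengths $\lambda'$; they are independent of $S$. Alongside each of its block sums, draw a sum from $F^S_{\lambda'}$ by an optimal $W_2$ coupling. Accumulate these new sums, from the same initial strengths and with the same step, to form $\lambda''$.

Split $(\lambda''-\lambda')/\Delta$ into a martingale and a sum of conditional means. The martingale has expected squared norm $O(\Theta A^2\Delta^{-3/4})$. The sum of means has expected squared norm at most $2At^2\Delta^2\le2A\Theta^2$. So at every block boundary,

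$$\mathbb E\,\|\lambda''-\lambda'\|_1^2=O(\Theta^2A^3\Delta^{5/4}).\tag{5}$$

The sums forming $\lambda''$ are drawn from $F^S_{\lambda'}$, whereas the blocked process in $p_S$ would draw them from $F^S_{\lambda''}$. Apply the chain rule, convexity of KL, (3), and (5). Averaged over $S$, the divergence between these two laws of the sequence of block sums is

$$t\cdot O(\Theta^2A^3\Delta^{5/4})=O(\Theta^3A^3\Delta^{1/4}).$$

By (4) and Pinsker's inequality, we may therefore replace the true final strengths by $\lambda''$, at a cost of $O((A\Theta)^{3/2}\Delta^{1/8})$ in probability.

Finally, $\mathrm{TV}(\pi_{\lambda''},\pi_{\lambda'})\le\|\lambda''-\lambda'\|_1$. By (5), this is below $1/20$ except with probability $O(\Theta A^{3/2}\Delta^{5/8})$. Success then requires the exogenous marginal of $\pi_{\lambda'}$ to be at distance less than $1/4$ from $p_S$. Distinct environments $p_S$ are at distance $1/2$, so this holds for at most one $S$. Since $\lambda'$ is independent of $S$, its probability is at most $1/(2^n-1)\le2\Delta^2$. ∎
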